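\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage{natbib}
\usepackage[margin=1.2in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A.\arabic{lemma}}

\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\newcommand{\F}{\mathcal F}
\newcommand{\Y}{\mathcal Y}
\newcommand{\R}{\mathbb R}
\newcommand{\by}{\mathbf y}

\begin{document}

\title{Maximum Likelihood Estimation of Misspecified Observation-Driven Models under Local Stability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Consistency results for misspecified observation-driven models require the filter to forget its initial value, and their feasible versions ask for contraction on the entire state space. We replace this requirement by a constraint that is computed along the fitted path. For arbitrary stationary and ergodic data, the constrained maximum likelihood estimator converges almost surely to the parameter of the best filter, in the Kullback--Leibler sense, among all stationary solutions with a negative Lyapunov exponent. This filter only has to exist and satisfy the population version of the constraint, which every such solution does for a suitable tuning. The filter may be vector valued, have several stationary solutions, and be chaotic at other parameter values. We also show that constraining the sample Lyapunov exponent can give an inconsistent estimator, and that no estimator can dispense with tuning in general. For order-preserving filters the new region exhausts almost all of the parameter space, whatever the law of the data.
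\end{abstract}

\section{Introduction}

In an observation-driven model, the conditional density of a time series is indexed by a parameter that is updated recursively from past observations \citep{cox1981}. GARCH models and the score-driven models of \cite{ckl2013} and \cite{H2013} are the best known cases. The likelihood is explicit, but the maximum likelihood (ML) estimator can be analysed only once the long-run behaviour of the filter is understood.

\cite{SM2006} control the filter with the contraction theorem of \cite{Bougerol1993}. Their condition involves an expectation under the unknown law of the data. \cite{Win2013} imposed its sample counterpart in the EGARCH(1,1) model, and \cite{BGKW} carried this idea over to general scalar filters. Their main result (Theorems 4.2 and 4.3 of the 2016 preprint, whose numbering we use) concerns ML on the set
\begin{equation}\label{old}
\hat\Theta_n=\Big\{\theta:\ \frac1n\sum_{t=1}^n\log\Lambda_t(\theta)\le-\delta\Big\},
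\end{equation}
where $\Lambda_t(\theta)$ is the supremum, over all states, of the absolute derivative of the update at time $t$. For stationary and ergodic data, their estimator converges to the minimizer of the Kullback--Leibler (KL) divergence on $\{\theta:E\log\Lambda_0(\theta)<0\}$, provided that this minimizer satisfies $E\log\Lambda_0(\theta)<-\delta$.

Further classes of models, including misspecified and multivariate ones, are treated by \cite{DDM2013}, \cite{SDR2021}, \cite{BBKL2022}, \cite{DLM2023} and \cite{Krabbe}. These results hold on parameter sets where the filter forgets its initial value. \cite{DvH} give conditions for forgetting that hold for every data sequence, and \cite{MS2026} assume forgetting uniformly near the true parameter. The local behaviour of a filter, however, is governed by the Lyapunov exponent along its own path \citep{CT2010,sorokin2011}, and this exponent can be negative far outside the contraction region. We know of no consistency theorem for general misspecified models under this local condition. \cite{LP2026} remark that derivatives along one fitted path do not verify the population condition on which the existing theory rests.

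Misspecification is what makes the problem delicate. There is no true path around which to linearize. The recursion may have many stationary solutions at the same parameter value, and some of them may owe a high likelihood to their dependence on future observations.

We maximize the likelihood over the static parameter and the initial value, subject to a bound on the cumulative impulse responses of the fitted path. Theorem \ref{main} shows that this estimator is strongly consistent for the best of all locally stable stationary solutions, and that it recovers the path of that solution on average. No contraction, uniqueness of solutions or mixing is assumed. Theorem \ref{grow} allows the bound to diverge at any sublinear rate when the target is also best among all solutions that do not anticipate the data. Two counterexamples show that the form of the constraint, the presence of a bound and the sublinear rate all matter.

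Several of our tools have precedents. The use of empirical measures and stationary couplings to identify the limit of an estimator follows \cite{MN2020}. They fit deterministic systems that are not driven by the data, and they show that positive entropy leads to overfitting. For random diffeomorphisms, it is known that negative exponents force atomic conditional measures \citep{LeJan1987,RW2001} and dependence on the past only \citep{Crauel1990,AV2010}. We prove the version needed here, for maps that need not be injective. Solutions of state equations in the sense of measures, and their causality, are also studied by \cite{OR2025}.

Section \ref{sec2} shows what is lost by requiring contraction. Section \ref{sec3} introduces stable filters, and Section \ref{sec4} contains the consistency theorems. Section \ref{sec5} studies the estimated region and gives the counterexamples. Applications are in Section \ref{sec6} and closing comments in Section \ref{sec7}. All proofs are collected in the Appendix.

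\section{Motivation}\label{sec2}

The Student's $t$ location model of \cite{HL2014} is
\begin{equation}\label{loc}
y_t=f_t+\sigma\varepsilon_t,\qquad f_{t+1}=\omega+\beta f_t+\alpha u(y_t-f_t),\qquad u(z)=\frac{z}{1+z^2/(v\sigma^2)},
\end{equation}
with $\varepsilon_t\sim t_v$. The maximum of $u$ is $\bar u=\sigma\sqrt v/2$. Its derivative takes values in $[-1/8,1]$ and equals $-1/8$ at $\sigma\sqrt{3v}$. Let $0<\alpha<\beta<1$. A closed interval that is mapped into itself for every value of $y_t$ must contain
\begin{equation}\label{interval}
\Big[\frac{\omega-\alpha\bar u}{1-\beta},\ \frac{\omega+\alpha\bar u}{1-\beta}\Big].
\end{equation}
The coefficient $\Lambda_0(\theta)$ is the supremum of $|\beta-\alpha u'(y_0-f)|$ over such an interval. It lies between $\beta-\alpha$ and $\beta+\alpha/8$, and it takes the larger value whenever $y_0-\sigma\sqrt{3v}$ belongs to (\ref{interval}). Now fix the law of the data and $(\alpha,\sigma,v)$, and let $\beta\uparrow1$ with $|\omega|\le\alpha\bar u/2$. The interval exhausts the real line, so that
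\begin{equation}\label{fail}
E\log\Lambda_0(\theta)\to\log(1+\alpha/8)>0 .
\end{equation}
These persistent models are therefore excluded by (\ref{old}), whatever the data. Yet Section \ref{sec6} shows that almost all of them have a locally stable stationary solution, again whatever the data.

The loss comes from the supremum, which selects the least favourable state at every date. An obvious remedy is to evaluate the derivative $\dot\phi$ of the update at the filtered state and to require
\begin{equation}\label{naive}
\frac1n\sum_{t=1}^n\log|\dot\phi(\hat f_t,y_t,\theta)|\le-\delta .
\end{equation}
This remedy can fail. A long expanding stretch, during which the path can be tuned to the noise, may be offset in (\ref{naive}) by a single strong contraction. Proposition \ref{pnaive} gives an example. The constraint that we use measures how a perturbation made at each date propagates, and it allows no compensation between dates.

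\section{Stability of observation-driven filters}\label{sec3}

The observations take values in a Polish space $\Y$ and are available from time $1-k$. Write $y^{t}=(y_t,y_{t-1},\dots)$ and $Y_t=(y_t,\dots,y_{t-k})$. The postulated model is
\begin{equation}\label{model}
y_t\,|\,f_t\sim p(y_t|f_t,\theta),\qquad f_{t+1}=\phi(f_t,Y_t,\theta),
\end{equation}
with $\theta\in\Theta\subset\R^{d_\theta}$ and $f_t\in\F\subset\R^d$. Densities refer to a fixed $\sigma$-finite measure. We use $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. Two conditions are in force throughout.
\begin{description}
\item[B1:] The sequence $\by=\{y_t\}_{t\in\mathbb Z}$ is stationary and ergodic. Its law is denoted by $P$.
\item[B2:] The set $\Theta$ is compact and $\F$ is closed and convex. Each map $\phi(\cdot,Y,\theta):\F\to\F$ is the restriction of a $C^1$ map, with Jacobian $\dot\phi$. The functions $\phi$, $\dot\phi$ and $p$ are jointly continuous.
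\end{description}
No relation between $P$ and the model is assumed. For $x\in\F$, let $\hat f_t=\hat f_t(\theta,x)$ follow the recursion in (\ref{model}) from $\hat f_1=x$, and let
\[
\hat L_n(\theta,x)=\frac1n\sum_{t=1}^n\log p(y_t|\hat f_t,\theta).
\]
Integrability will be expressed through
\[
D(f,Y_0,\theta)=\max_{z\in\F,\,|z-f|\le1}\|\dot\phi(z,Y_0,\theta)\|,\qquad
b(f,Y_0,\theta)=\log^+p(y_0|f,\theta)+\log^+D(f,Y_0,\theta).
\]
Both functions are continuous, since the points $z$ in the maximum are the projections of $f+v$ on $\F$ for $|v|\le1$.

Let $T$ be the left shift on $\Y^{\mathbb Z}$, and define on $\Theta\times\F\times\Y^{\mathbb Z}$ the continuous map
\[
S(\theta,f_0,\by)=(\theta,\phi(f_0,Y_0,\theta),T\by).
\]
A {\bf stationary filter} is an $S$-invariant probability measure $\mu$ under which $\by$ has law $P$ and $\theta$ is a constant, denoted by $\theta(\mu)$. It describes a solution $\{f_t\}_{t\ge0}$ of the recursion that is jointly stationary with the data. We call it {\bf ergodic} if it is ergodic for $S$, and {\bf causal} if $f_0$ and $y_0$ are conditionally independent given $y^{-1}$. Put
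\[
A_t=\dot\phi(f_t,Y_t,\theta),\qquad A_{t,j}=A_{t+j-1}\cdots A_t,\qquad A_{t,0}=I .
\]
The filter is {\bf stable} if $E_\mu b<\infty$ and its Lyapunov exponent is negative, that is,
\begin{equation}\label{lyap}
\limsup_{j\to\infty}\frac1j\log\|A_{0,j}\|<0\qquad\mu\text{-a.s.}
\end{equation}
Whenever $E_\mu b<\infty$, the expected log-likelihood $L(\mu)=E_\mu\log p(y_0|f_0,\theta)$ is well defined in $[-\infty,\infty)$.

We measure stability by the total squared effect of a perturbation of $f_t$ on the rest of the path,
\[
G_t=\sum_{j\ge0}A_{t,j}^\top A_{t,j},\qquad g_t=\tr G_t\in[d,\infty].
\]
In control theory, $G_t$ is known as an observability Gramian. The next result is a variant of Lemma 3.4 of \cite{BP1992} that needs no moments.

\begin{proposition}\label{gram}
A stationary filter satisfies (\ref{lyap}) if and only if $g_0<\infty$ almost surely.
\end{proposition}

A stationary filter may depend on future observations. Stability rules this out and implies a form of invertibility.

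\begin{theorem}\label{struct}
Let $\mu$ be a stable filter. The conditional law of $f_0$ given the whole sequence $\by$ is discrete and depends on $y^{-1}$ only. In particular, $\mu$ is causal. If $\mu$ is ergodic, there is a non-random integer $N$ such that the conditional law of $f_t$ given $\by$ is uniform on a set $\mathcal B_t$ of $N$ points, which are measurable functions of $y^{t-1}$.
\end{theorem}

Suppose that the data have a conditional density $p^o$ with $E|\log p^o(y_0|y^{-1})|<\infty$. Under a causal filter, $p^o(\cdot|y^{-1})$ is also the density of $y_0$ given $(y^{-1},f_0)$. Hence, if $E_\mu b<\infty$,
\begin{equation}\label{KL}
E\log p^o(y_0|y^{-1})-L(\mu)=E_\mu\int p^o(z|y^{-1})\log\frac{p^o(z|y^{-1})}{p(z|f_0,\theta)}\,dz\ \ge\ 0 .
\end{equation}
Maximizing $L$ over stable filters thus minimizes the average KL divergence. We set
\[
L^*=\sup\{L(\mu):\mu\text{ stable}\},\quad
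\mathcal S^*=\{\mu\text{ stable}:L(\mu)=L^*\},\quad
\Theta^*=\{\theta(\mu):\mu\in\mathcal S^*\},
\]
and call $\Theta^*$ the set of pseudo-true parameters.

\begin{remark}
Under the invertibility and integrability conditions of \cite{BGKW}, their limit sequence $\tilde f_t(\theta)$ is a stable filter with $N=1$, because $|A_t|\le\Lambda_t(\theta)$. Our target therefore has a KL divergence no larger than theirs.
\end{remark}

\begin{remark}\label{tanh}
The filter need not forget its initial value at a pseudo-true parameter. Take $\phi=\theta\tanh f$ with $\theta$ in a large interval $[0,\bar\theta]$, a $N(f,1)$ density, and i.i.d.\ data with finite variance and mean $m\ne0$. The best causal filter is $f_t\equiv m$, at $\theta=m/\tanh m$. It is stable, since $A_t=2m/\sinh 2m<1$, and so is $f_t\equiv-m$ at the same parameter. This is why we estimate the initial value. Changing the sign of $\theta$ gives a stable filter that alternates between $m$ and $-m$, with $N=2$.
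\end{remark}

\section{Maximum likelihood estimation}\label{sec4}

\subsection{The estimated region}

Let $\hat A_t=\dot\phi(\hat f_t,Y_t,\theta)$. The sample version of $g_t$ is obtained in one backward pass,
\[
\hat G_n=I,\qquad \hat G_t=I+\hat A_t^\top\hat G_{t+1}\hat A_t,\qquad \hat g_t=\tr\hat G_t .
\]
Given two functions $\psi$ and $w$, we define the cost of a fitted path and the cost of a stationary filter as
\[
\hat C_n(\theta,x)=\frac1n\sum_{t=1}^n\big\{\psi(\hat g_t)+w(\hat f_t,Y_t,\theta)\big\},\qquad
C(\mu)=E_\mu\big\{\psi(g_0)+w(f_0,Y_0,\theta)\big\}.
\]
The two functions are chosen by the researcher, subject to the following condition.
\begin{description}
\item[B3:] The function $\psi:[1,\infty)\to[0,\infty)$ is continuous, nondecreasing and unbounded, and we set $\psi(\infty)=\infty$. The function $w\ge0$ is continuous and, if $\F$ is unbounded, tends to infinity as $|f|\to\infty$, uniformly in its other arguments. For every $\epsilon>0$ there is a function $b_\epsilon\ge0$ with $Eb_\epsilon(Y_0)<\infty$ such that $b(f,Y,\theta)\le b_\epsilon(Y)+\epsilon w(f,Y,\theta)$ everywhere.
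\end{description}
Natural choices of $\psi$ are the logarithm and the square root. The function $w$ only deals with unboundedness, and one can take $w=0$ when $\F$ is compact and $E\sup_{f,\theta}b<\infty$.

\begin{proposition}\label{cost}
Under \textbf{B3}, every stationary filter of finite cost is stable. Conversely, every stable filter has finite cost for some pair $(\psi,w)$ that satisfies \textbf{B3}.
\end{proposition}

For a bound $K<\infty$, the estimator is any
\begin{equation}\label{mle}
(\hat\theta_n,\hat x_n)\in\argmax_{(\theta,x)\in\hat\Gamma_n(K)}\hat L_n(\theta,x),\qquad
\hat\Gamma_n(K)=\{(\theta,x)\in\Theta\times\F:\hat C_n(\theta,x)\le K\}.
\end{equation}
The set $\hat\Gamma_n(K)$ is closed, and it is bounded because $w(x,Y_1,\theta)\le nK$ on it. The maximum is therefore attained whenever the set is not empty. The bound $K$ plays the part of the margin $\delta$ in (\ref{old}). For instance, a scalar linear filter with coefficient $|\beta|<1$ has $g_t=1/(1-\beta^2)$, so that a bound on $g_t$ keeps $|\beta|$ away from one.

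\subsection{Consistency of the ML estimator}

Let $L_K=\sup\{L(\mu):\mu\text{ ergodic},\ C(\mu)<K\}$. The first part of our main theorem needs no identification condition. The other parts use the following counterpart of the requirement $E\log\Lambda_0(\theta^*)<-\delta$.
\begin{description}
\item[B4:] $L^*>-\infty$, and some $\mu^*\in\mathcal S^*$ satisfies $C(\mu^*)<K$.
\end{description}

\begin{theorem}\label{main}
Assume \textbf{B1}--\textbf{B3}. The following statements hold almost surely, for any choice of maximizers in (\ref{mle}).
\begin{enumerate}
\item[(i)] If $L_K>-\infty$, the estimator exists for all large $n$ and
\[
L_K\le\liminf_{n\to\infty}\hat L_n(\hat\theta_n,\hat x_n)\le\limsup_{n\to\infty}\hat L_n(\hat\theta_n,\hat x_n)\le L^* .
\]
Every limit point of $\hat\theta_n$ is the parameter of a stable filter $\mu$ with $C(\mu)\le K$ and $L(\mu)\ge\liminf_n\hat L_n(\hat\theta_n,\hat x_n)$.
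\item[(ii)] If \textbf{B4} holds, then $\hat L_n(\hat\theta_n,\hat x_n)\to L^*$ and $\dist(\hat\theta_n,\Theta^*)\to0$.
\item[(iii)] If \textbf{B4} holds and $\mathcal S^*=\{\mu^*\}$, then $\mu^*$ is ergodic, $\hat\theta_n\to\theta(\mu^*)$, and the sets $\mathcal B_t$ attached to $\mu^*$ by Theorem \ref{struct} satisfy
\begin{equation}\label{path}
\frac1n\sum_{t=1}^n\min\big\{1,\dist\big(\hat f_t(\hat\theta_n,\hat x_n),\mathcal B_t\big)\big\}\to0 .
\end{equation}
\end{enumerate}
\end{theorem}

Stability is required of one solution at one parameter value. At other values, even arbitrarily close ones, the filter may be chaotic or have no stationary solution. By Proposition \ref{cost}, \textbf{B4} can be met by a choice of $(\psi,w,K)$ whenever a best stable filter exists and has finite likelihood. The condition is also necessary, apart from the boundary case: if the maximized likelihood tends to $L^*$ in (i), then some element of $\mathcal S^*$ has cost at most $K$.

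For a correctly specified model we use the next two conditions.
\begin{description}
\item[A1:] The data and the true time-varying parameter $f_t^o$ form a stationary filter $\mu^o$ with parameter $\theta_0$. The density of $y_0$ given $(y^{-1},f_0^o)$ is $p(\cdot|f_0^o,\theta_0)$. Moreover, $L(\mu^o)>-\infty$ and $C(\mu^o)<K$.
\item[A2:] The densities $p(\cdot|f,\theta)$ and $p(\cdot|f',\theta_0)$ define the same law only if $f=f'$. If almost surely $p(\cdot|f_0^o,\theta)$ and $p(\cdot|f_0^o,\theta_0)$ define the same law and $\phi(f_0^o,Y_0,\theta)=f_1^o$, then $\theta=\theta_0$.
\end{description}

\begin{corollary}\label{correct}
Under \textbf{B1}--\textbf{B3} and \textbf{A1}, condition \textbf{B4} holds, and $\mathcal S^*$ consists of the stable filters that reproduce the true conditional density. If \textbf{A2} holds as well, then almost surely $\hat\theta_n\to\theta_0$ and (\ref{path}) holds with $\mathcal B_t=\{f_t^o\}$.
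\end{corollary}

\subsection{ML on a growing region}

The choice of $K$ can be avoided if the target is also best in the larger class of causal filters. Here we take $\psi=\log$ and $w=0$, and we ask for more smoothness.
\begin{description}
\item[B5:] The set $\F$ is compact. There is a function $H\ge1$ with $E\log H(Y_0)<\infty$ such that, uniformly on $\F\times\Theta$, $H(Y)$ bounds $p$, $\|\dot\phi\|$, the Lipschitz constant of $\dot\phi$ in $f$ and the Lipschitz constant of $\phi$ in $\theta$.
\item[B6:] Some stationary filter $\mu^*$ with $E_{\mu^*}\log g_0<\infty$ and $L(\mu^*)>-\infty$ maximizes $L$ over all causal filters.
\end{description}
Condition \textbf{B5} implies \textbf{B3}, with $b_\epsilon=2\log H$.

\begin{theorem}\label{grow}
Assume \textbf{B1}, \textbf{B2}, \textbf{B5} and \textbf{B6}. Replace $K$ in (\ref{mle}) by any sequence $K_n\to\infty$ with $K_n/n\to0$. Then, almost surely, $\hat L_n(\hat\theta_n,\hat x_n)\to L(\mu^*)$, and every limit point of $\hat\theta_n$ is the parameter of a causal filter with likelihood $L(\mu^*)$. If $\mu^*$ is the only such filter, then $\hat\theta_n\to\theta(\mu^*)$ and (\ref{path}) holds.
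\end{theorem}

The proof of Corollary \ref{correct} compares $\mu^o$ with all causal filters. Under \textbf{B5}, a correctly specified model therefore satisfies \textbf{B6} as soon as \textbf{A1} holds for some $K$, and \textbf{A2} gives uniqueness.

\section{Scope and limits of the estimated region}\label{sec5}

The constraint also estimates the unknown set of parameters that have a stable filter. Let $\hat c_n(\theta)=\inf_x\hat C_n(\theta,x)$, and let $c(\theta)\in[0,\infty]$ be the infimum of $C(\mu)$ over the stationary filters with parameter $\theta$.

\begin{proposition}\label{region}
Assume \textbf{B1}--\textbf{B3}. For each $\theta$ we have $\hat c_n(\theta)\to c(\theta)$ almost surely. Moreover, almost surely, $\liminf_n\hat c_n(\theta_n)\ge c(\theta)$ for every convergent sequence $\theta_n\to\theta$.
\end{proposition}

A parameter is thus eventually admitted if $c(\theta)<K$ and eventually excluded if $c(\theta)>K$. We next show that the simpler constraint (\ref{naive}) cannot take the place of ours, even for a correctly specified model with $\Lambda_t(\theta_0)=0$. The mechanism is the tracking of noise described by \cite{MN2020}.

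\begin{proposition}\label{pnaive}
Let $\F=[-1,1]$, $\Theta=[0,24\pi]$, $y_t|f_t\sim N(f_t,4)$ and
\[
f_{t+1}=\sin\{\theta(f_t+3+\cos y_t)\},
\]
and let $\theta_0=0$. Maximize $\hat L_n$, with a fixed or an estimated initial value, either without constraint or subject to (\ref{naive}) for any $\delta>0$. Then almost surely the estimate of $\theta$ exceeds $1/30$ for all large $n$.
\end{proposition}

In this example $g_0=1$ under $\mu^o$, and \textbf{A2} and \textbf{B5} hold. Our estimator is therefore consistent, with a fixed or a sublinear bound. Since $\dot\phi$ is bounded, the constraint of Theorem \ref{grow} is void when $K_n$ is a large multiple of $n$. Hence $K_n=o(n)$ cannot be weakened to $K_n=O(n)$.

One may also ask for an estimator that is consistent whenever the best stable filter is unique, perhaps with a known margin on its Lyapunov exponent. No such estimator exists, even for i.i.d.\ data. Take $\Y=\{1,2,\dots\}$, $\F=[0,1]$, $\Theta=\{0,1\}$ and
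\[
\phi(f,y,\theta)=\frac{2\theta f}{1+2fe^{y}},\qquad p(1|f)=\frac{2+f}4,\qquad p(j|f)=\frac{2-f}{4j(j-1)}\quad(j\ge2).
\]
For a sequence $a=(a_j)_{j\ge2}$ of zeros and ones, let the data be i.i.d.\ with $P_a(y_0=j)=a_j/\{4j(j-1)\}$ for $j\ge2$ and the remaining mass at $1$. Let $\mathcal A_1$ be the set of sequences with finitely many ones, and let $\mathcal A_0$ be the set of those with $\sum_ja_j/j=\infty$.

\begin{proposition}\label{imposs}
For $i\in\{0,1\}$ and $a\in\mathcal A_i$, the best stable filter is unique and has parameter $\theta^*=i$. Its Lyapunov exponent is at most $-\log2$, and $g_0$ is bounded under it. No sequence of estimators converges in probability to $\theta^*$ for all $a\in\mathcal A_0\cup\mathcal A_1$.
\end{proposition}

For each of these laws, Theorem \ref{main} applies with $w=0$, any $\psi$ and all large $K$. The need for a bound is thus a property of the problem and not of our estimator.

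\section{Examples}\label{sec6}

\subsection{Order-preserving filters}

For a scalar filter that has an intercept and is monotone in the state, stable solutions are abundant under any law of the data. We construct them by the monotone scheme of \cite{Loynes1962}.

\begin{proposition}\label{mono}
Assume \textbf{B1}--\textbf{B3} with $\F=[-R,R]$, $\psi(g)=\sqrt g$ and $w=0$. Let $\theta=(\omega,\vartheta)$ and $\phi(f,Y,\theta)=\omega+\varphi(f,Y,\vartheta)$. Fix $\vartheta$ such that $\dot\phi\ge0$, and let $[\omega_1,\omega_2]\times\{\vartheta\}\subset\Theta$. Then $c(\omega,\vartheta)<K$ for all $\omega\in[\omega_1,\omega_2]$ outside a set of Lebesgue measure at most $2R/K$. In particular, a stable filter exists for almost every $\omega$.
\end{proposition}

\subsection{Student's $t$ location model}

We return to (\ref{loc}), with $\sigma$ and $v$ fixed and $\theta=(\omega,\beta,\alpha)$ in a compact set on which $|\beta|<1$. Take $\F=[-R,R]$ with $R=\max_\Theta(|\omega|+|\alpha|\bar u)/(1-|\beta|)$. The function $b$ is bounded, so \textbf{B2}, \textbf{B3} and \textbf{B5} hold with $w=0$ for all data. If $0\le\alpha\le\beta$, then $\dot\phi\ge0$ and Proposition \ref{mono} applies. Almost every parameter that was excluded in Section \ref{sec2} is therefore admitted for large $K$.

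In the following misspecified setting, both the target and a valid bound are explicit. The noise may be conditionally heteroscedastic and need not have any positive moment.

\begin{theorem}\label{tloc}
Let $\{e_t\}$ be stationary and ergodic with $E\log^+|e_0|<\infty$. Suppose that, given its past, $e_t$ has a density that is symmetric about zero and nonincreasing on $(0,\infty)$. Let $y_t=f_t^o+e_t$, where $f_t^o$ is the stationary solution of
\[
f_{t+1}^o=\omega_0+\beta_0f_t^o+\alpha_0u(e_t),\qquad 0<\alpha_0\le\beta_0<1,\qquad\theta_0\in\Theta .
\]
Take $\psi(g)=\sqrt g$, $w=0$ and any $K>1/(1-\beta_0)$. Then almost surely $\hat\theta_n\to\theta_0$ and (\ref{path}) holds with $\mathcal B_t=\{f_t^o\}$. The same is true of the estimator in Theorem \ref{grow}.
\end{theorem}

Any $K>\max_\Theta1/(1-\beta)$ will do, and this number is known. The result is outside the scope of \cite{BGKW} when $\beta_0$ is close to one. Indeed, the variables $u(e_t)$ are bounded martingale differences. For fixed $\alpha_0<1$ and a fixed noise law, $y_0$ is therefore within $O_P((1-\beta_0)^{-1/2})$ of the centre of (\ref{interval}). The length of that interval is of order $(1-\beta_0)^{-1}$, so (\ref{fail}) holds at $\theta_0$ as $\beta_0\uparrow1$.

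\subsection{Models with an unbounded state}

Conditions \textbf{B2} and \textbf{B3} are also easy to check in the other two examples of \cite{BGKW}. In the Beta-$t$-GARCH model, $p$ and $\dot\phi$ are bounded on $\F=[\min_\Theta\omega,\infty)$, so $w=\log(1+|f|)$ is a valid choice for all data. In the autoregression with a time-varying coefficient, $p$ is bounded and $|\dot\phi|\le|\beta|+|\alpha|y_{t-1}^2$, so the same $w$ is valid if $E\log^+|y_0|<\infty$. The density of that model also depends on $y_{t-1}$. This does not affect the proof of Theorem \ref{main}, which uses $p$ only as a continuous function of $(f,Y_t,\theta)$.

Finally, consider the EGARCH(1,1) model with $y_t|f_t\sim N(0,e^{f_t})$, $\F=\R$ and
\[
f_{t+1}=\omega+\beta f_t+(\gamma y_t+\alpha|y_t|)e^{-f_t/2}.
\]
Here $b\le\mathrm{const}+\log^+|y_0|+|f|$. Thus $w=f^2$ is valid if $E\log^+|y_0|<\infty$, without sign restrictions on the coefficients.

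\section{Conclusion}\label{sec7}

For stationary and ergodic data, a bound on the cumulative impulse responses of the fitted path makes ML consistent for the best locally stable filter, whether or not the model is correctly specified. This replaces contraction on the whole state space by a condition on a single solution, and some bound of this kind is unavoidable. The price is that the initial value is estimated and that the path is recovered on average, not at an exponential rate. We have not obtained rates of convergence or limit distributions, and targets with a nonnegative Lyapunov exponent are not covered.

\appendix
\section*{Appendix}

We use the ergodic decomposition repeatedly. Every stationary filter is a mixture of ergodic $S$-invariant measures. Since $P$ is ergodic, almost all of them are stationary filters with the same parameter. If the filter is stable, so are almost all its components, and $L$ and $C$ are the averages of their values on the components.

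\begin{proof}[Proof of Proposition \ref{gram}]
Condition (\ref{lyap}) makes the series for $G_0$ converge. Conversely, let $g_0<\infty$ a.s. Then all $g_t$ are finite and $G_t=I+A_t^\top G_{t+1}A_t$. For $v\in\R^d$ put $v_t=A_{0,t}v$. Since $v_t^\top G_tv_t\le g_t|v_t|^2$,
\[
v_{t+1}^\top G_{t+1}v_{t+1}=v_t^\top G_tv_t-|v_t|^2\le(1-1/g_t)\,v_t^\top G_tv_t .
\]
As $G_j\succeq I$, this gives $\|A_{0,j}\|^2\le g_0\exp(-\sum_{t<j}1/g_t)$. By the ergodic theorem, $j^{-1}\sum_{t<j}1/g_t$ converges a.s.\ to a conditional expectation of $1/g_0$, which is strictly positive.
\end{proof}

\begin{proof}[Proof of Theorem \ref{struct}]
Let $\Phi_{t,j}$ be the composition of the maps $\phi(\cdot,Y_s,\theta)$ for $s=t,\dots,t+j-1$. Let $\pi_t$ be the conditional law of $f_t$ given $y^{t-1}$. The law of $(\pi_t,f_t)$ does not depend on $t$.

\emph{Step 1: almost surely there is $r>0$ such that}
\begin{equation}\label{attract}
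\sup\{|\Phi_{0,m}(z)-f_m|:\ z\in\F,\ |z-f_0|\le r\}\to0,\qquad m\to\infty .
\end{equation}
In this step we may assume that $\mu$ is ergodic. As $E\log^+\|A_0\|<\infty$, the subadditive ergodic theorem \citep{Kingman1973} shows that the limit in (\ref{lyap}) exists and equals $\inf_qq^{-1}E\log\|A_{0,q}\|$. Fix $q$ with $E\log\|A_{0,q}\|<0$, and put
\[
Q_t=\prod_{s=t}^{t+q-1}\max\{1,D(f_s,Y_s,\theta)\},
\]
so that $E\log Q_0<\infty$. By the convexity of $\F$ and induction on $j$,
\begin{equation}\label{block}
|z-f_t|\le1/Q_t\quad\Longrightarrow\quad|\Phi_{t,j}(z)-f_{t+j}|\le Q_t|z-f_t|\le1,\qquad0\le j\le q .
\end{equation}
For $\rho\le1$, let $J_t$ be the largest norm of the Jacobian of $\Phi_{t,q}$ on $\{z\in\F:|z-f_t|\le\rho/Q_t\}$. Then $J_t\le Q_t$, and $J_0$ decreases to $\|A_{0,q}\|$ as $\rho\downarrow0$. By monotone convergence we can fix $\rho$ with $E\log J_0<0$.

For each $i\in\{0,\dots,q-1\}$, the ergodic theorem for $S^q$ shows that $l^{-1}\sum_{j<l}\log J_{i+jq}$ converges a.s.\ in $[-\infty,\infty)$. By the ergodic theorem for $S$, the average of these $q$ limits is $E\log J_0$, so one of them is negative. Also $t^{-1}\log Q_t\to0$ a.s. There are thus random $i$, $\gamma>0$ and $M\ge1$ such that
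\[
\prod_{j<l}J_{i+jq}\le Me^{-\gamma l},\qquad Q_{i+lq}\le Me^{\gamma l/2},\qquad l\ge0 .
\]
If $z\in\F$ and $|z-f_i|\le\rho/M^2$, induction on $l$ gives
\[
|\Phi_{i,lq}(z)-f_{i+lq}|\le\frac{\rho}{M^2}\prod_{j<l}J_{i+jq}\le\frac\rho M e^{-\gamma l}\le\frac\rho{Q_{i+lq}} .
\]
By (\ref{block}), the distance during the next $q$ steps is at most $\rho e^{-\gamma l/2}$. The continuity of $\Phi_{0,i}$ now yields (\ref{attract}).

\emph{Step 2: $\pi_0$ is discrete.} Let $\epsilon>0$. There are a compact set $F\subset\F$ and a constant $r>0$ such that, with probability at least $1-\epsilon$, $f_0\in F$ and (\ref{attract}) holds. Take an $r$-net $x_1,\dots,x_M$ of $F$. For $\eta>0$, let $U_j$ be the closed ball $B(\Phi_{0,m}(x_j),\eta)$. Then
\[
\liminf_{m\to\infty}\mu\Big(f_m\in\bigcup_jU_j\Big)\ge1-\epsilon .
\]
Each $U_j$ is determined by $y^{m-1}$, so $\mu(f_m\in U_j,\ \pi_m(U_j)<\epsilon/M)\le\epsilon/M$. If $f_m\in U_j$, then $U_j\subset B(f_m,2\eta)$. Therefore
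\[
\mu\big(\pi_m(B(f_m,2\eta))\ge\epsilon/M\big)\ge\mu\Big(f_m\in\bigcup_jU_j\Big)-\epsilon .
\]
The left side does not depend on $m$. Letting $m\to\infty$ and then $\eta\downarrow0$, we find that $\pi_0(\{f_0\})\ge\epsilon/M$ with probability at least $1-2\epsilon$. Hence $\pi_0(\{f_0\})>0$ a.s., which means that $\pi_0$ is a.s.\ discrete.

\emph{Step 3: the future carries no information on $f_0$.} List the atoms $z_j$ of $\pi_0$ and their masses $a_j$ as measurable functions of $y^{-1}$, by decreasing mass and with ties ordered lexicographically. Fix $m\ge1$ and let $a_j'=\mu(f_0=z_j\,|\,y^{m-1})$. Then $\sum_ja_j'=1$, $E[a_j'|y^{-1}]=a_j$ and
\[
\pi_m=\sum_ja_j'\,\delta_{\Phi_{0,m}(z_j)} .
\]
Write $\Sigma(\pi)=\sum_z\pi(\{z\})^2\le1$. Merging atoms increases $\Sigma$, so
\[
E\Sigma(\pi_m)\ge E\sum_j(a_j')^2=E\Sigma(\pi_0)+E\sum_j(a_j'-a_j)^2 .
\]
By stationarity, $E\Sigma(\pi_m)=E\Sigma(\pi_0)$. It follows that a.s.\ $a_j'=a_j$ for all $j$ and no atoms are merged. Thus $\pi_0$ is the conditional law of $f_0$ given $y^{m-1}$ for every $m$, and hence also given $\by$.

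Taking $m=1$ gives $\pi_1(\{f_1\})=\pi_0(\{f_0\})$ a.s. If $\mu$ is ergodic, this invariant function is a positive constant. All atoms of $\pi_0$ then have the same non-random mass, which must be of the form $1/N$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{cost}]
If $C(\mu)<\infty$, then $g_0<\infty$ a.s.\ and $E_\mu b\le Eb_1+E_\mu w<\infty$. So $\mu$ is stable by Proposition \ref{gram}.

Conversely, let $\mu$ be stable. The variable $X=|f_0|+b+g_0$ is a.s.\ finite. Choose $s_j\uparrow\infty$ with $E_\mu[(1+b)1\{X>s_j\}]\le2^{-j}$, and let $\chi(s)=\sum_{j\ge1}\min\{1,(s-s_j)^+\}$. This function is continuous, nondecreasing and unbounded, and $E_\mu[(1+b)\chi(X)]\le1$. Take $\psi=\chi$ and $w=(1+b)\chi(|f|+b)$. Then $C(\mu)\le2$ and $w\ge\chi(|f|)$. Finally, $b\le\epsilon w$ if $\chi(b)\ge1/\epsilon$, and otherwise $b$ is bounded by a constant that depends only on $\epsilon$. So \textbf{B3} holds.
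\end{proof}

The consistency proofs rest on two lemmas. To any sequence $(\theta_n,x_n)$, which may depend on the data and may be defined only along a subsequence, we attach the empirical measures
\[
\hat\mu_n=\frac1n\sum_{t=1}^n\delta_{(\theta_n,\ \hat f_t(\theta_n,x_n),\ T^t\by)} .
\]

\begin{lemma}\label{upper}
Assume \textbf{B1}--\textbf{B3}. Almost surely, for every sequence $(\theta_n,x_n)$ with $W=\sup_n\int w\,d\hat\mu_n<\infty$, the sequence $\hat\mu_n$ is relatively compact in the weak topology. Along any subsequence on which $\hat\mu_n\Rightarrow\mu$, the following hold.
\begin{enumerate}
\item[(a)] The limit $\mu$ is a stationary filter with $E_\mu b<\infty$, and $\theta_n\to\theta(\mu)$.
\item[(b)] $C(\mu)\le\liminf\hat C_n(\theta_n,x_n)$ and $L(\mu)\ge\limsup\hat L_n(\theta_n,x_n)$.
\item[(c)] $\int h(f_0,Z(\by))\,d\hat\mu_n\to E_\mu h(f_0,Z(\by))$ for every bounded continuous $h$ and every $Z$ in a countable family, fixed in advance, of measurable maps from $\Y^{\mathbb Z}$ to Euclidean spaces.
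\end{enumerate}
\end{lemma}

\begin{proof}
For each $Z$ in the family and each $j\ge1$, the theorems of Lusin and Tietze give a continuous $Z_j$ with $P(Z\ne Z_j)\le1/j$. We work on the event that $n^{-1}\sum_{t\le n}\delta_{T^t\by}\Rightarrow P$ and that the sample means of the countably many variables $1\{Z\ne Z_j\}$ and $(b_{1/j}-M)^+$, for integers $j,M\ge1$, converge to their expectations. This event has probability one and does not depend on $(\theta_n,x_n)$.

The three marginals of $\hat\mu_n$ are tight, because $\Theta$ is compact, $W$ is finite, and the last marginal converges. Prokhorov's theorem gives relative compactness.

(a) The measure $\hat\mu_n$ and its image under $S$ differ by at most $2/n$ in total variation. As $S$ is continuous, $\mu$ is invariant. Its last marginal is $P$. Its first marginal is the weak limit of $\delta_{\theta_n}$, so it is a point mass at $\lim\theta_n$. Since $w$ is continuous and nonnegative, $E_\mu w\le W$, and so $E_\mu b<\infty$.

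(b) The function $g^{(m)}=\sum_{j=0}^m\tr(A_{0,j}^\top A_{0,j})$ of $(\theta,f_0,\by)$ is continuous. For $t\le n-m$, its value at $(\theta_n,\hat f_t,T^t\by)$ is at most $\hat g_t$. Hence
\[
\int\min\{M,\psi(g^{(m)})+w\}\,d\hat\mu_n\le\hat C_n(\theta_n,x_n)+mM/n .
\]
Let $n\to\infty$, and then $m,M\to\infty$ by monotone convergence. This proves the first inequality.

For the second, let $\ell=\log p(y_0|f_0,\theta)$, and let $\ell_M$ be its truncation to $[-M,M]$, which is bounded and continuous. By \textbf{B3},
\[
\ell\le\ell_M+(\ell-M)^+\le\ell_M+(b_{1/j}-M)^++w/j .
\]
Therefore $\limsup\hat L_n(\theta_n,x_n)\le E_\mu\ell_M+E(b_{1/j}-M)^++W/j$. Since $E_\mu\ell^+<\infty$, the right side tends to $L(\mu)+W/j$ as $M\to\infty$. Now let $j\to\infty$.

(c) The convergence holds with $Z_j$ in place of $Z$. This replacement changes the integral under $\mu$, and asymptotically the integrals under $\hat\mu_n$, by at most $2\sup|h|/j$.
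\end{proof}

\begin{lemma}\label{lower}
Assume \textbf{B1}--\textbf{B3}, and let $\mu$ be an ergodic filter of finite cost with parameter $\theta$. For $P$-almost every $\by$ there is $x\in\F$ such that $\hat L_n(\theta,x)\to L(\mu)$ and $\limsup_n\hat C_n(\theta,x)\le C(\mu)$.
\end{lemma}

\begin{proof}
By the ergodic theorem, for $\mu$-almost every $(f_0,\by)$, the sample means of $\log p(y_t|f_t,\theta)$ and of $\psi(g_t)+w(f_t,Y_t,\theta)$ converge to $L(\mu)$ and $C(\mu)$. By disintegration, $P$-almost every $\by$ has at least one such $f_0$. Take $x=f_1$. Then $\hat f_t=f_t$ and $\hat g_t\le g_t$ for $1\le t\le n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
(i) Choose ergodic filters $\mu_j$ with $C(\mu_j)<K$ and $L(\mu_j)\to L_K$. By Lemma \ref{lower}, almost surely each of them supplies a point that lies in $\hat\Gamma_n(K)$ for all large $n$ and whose likelihood tends to $L(\mu_j)$. This proves existence and the lower bound.

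Now apply Lemma \ref{upper} to $(\hat\theta_n,\hat x_n)$, for which $W\le K$. Every subsequence has a further subsequence along which $\hat\mu_n$ converges to a stationary filter $\mu$. We have $C(\mu)\le K$, so $\mu$ is stable by Proposition \ref{cost}. Along this further subsequence, $\hat\theta_n\to\theta(\mu)$ and
\[
\limsup\hat L_n(\hat\theta_n,\hat x_n)\le L(\mu)\le L^* .
\]
The remaining claims of (i) follow.

(ii) Almost all ergodic components of $\mu^*$ are stable, and their likelihoods average to the finite number $L^*$. So almost all of them belong to $\mathcal S^*$. A set of them of positive measure has cost below $K$. Hence $L_K=L^*$, and (i) shows that every limit point of $\hat\theta_n$ lies in $\Theta^*$. As $\Theta$ is compact, the claim follows.

(iii) By the proof of (ii), $\mathcal S^*$ contains an ergodic filter and all weak limit points of $\hat\mu_n$. So $\mu^*$ is ergodic and $\hat\mu_n\Rightarrow\mu^*$. Apply Lemma \ref{upper}(c), with $Z=(z_1,\dots,z_N)$ the list of the points of $\mathcal B_0$ and $h(f,Z)=\min\{1,\min_j|f-z_j|\}$. Since $E_{\mu^*}h=0$, we obtain (\ref{path}).
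\end{proof}

\begin{proof}[Proof of Corollary \ref{correct}]
The filter $\mu^o$ is stable and hence causal. The conditional law of $y_0$ given $y^{-1}$ therefore has a density $p^o(\cdot|y^{-1})$, which a.s.\ defines the same law as $p(\cdot|f_0^o,\theta_0)$. In particular, $\log p^o(y_0|y^{-1})$ is integrable, with mean $L(\mu^o)$. By (\ref{KL}), every causal filter $\mu$ with $E_\mu b<\infty$ has $L(\mu)\le L(\mu^o)$. Equality holds exactly when $p(\cdot|f_0,\theta)$ and $p^o(\cdot|y^{-1})$ a.s.\ define the same law. This proves the first claim.

Under $\mu^o$, all atoms $z$ of $\pi_0$ give the same law $p(\cdot|z,\theta_0)$. By \textbf{A2} there is only one atom, so $f_0^o$ is a function of $y^{-1}$. If $\mu$ attains equality, \textbf{A2} shows that $f_0=f_0^o$ $\mu$-a.s. By invariance, $\phi(f_0^o,Y_0,\theta)=f_1=f_1^o$. The second part of \textbf{A2} gives $\theta=\theta_0$, so $\mu=\mu^o$. Theorem \ref{main}(iii) now applies.
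\end{proof}

\begin{proof}[Proof of Theorem \ref{grow}]
We show that, almost surely, every weak limit point of the empirical measures of points in $\hat\Gamma_n(K_n)$ is causal. Write $H_t=H(Y_t)$ and $a_t=\log(2H_t^2)$.

\emph{Step 1: impulse responses are subexponential.} Set $\hat g_s=d$ for $s>n$. Then
\[
\hat g_t\le d+H_t^2\hat g_{t+1}\le e^{a_t}\hat g_{t+1},\qquad t\ge1 .
\]
Let $\gamma>0$ and $q=\lceil\gamma n\rceil$. Iterate this inequality from $t$ to $s$, and average over $s=t,\dots,t+q-1$. On $\hat\Gamma_n(K_n)$ this gives, for $t\le n$,
\[
\log\hat g_t\le K_n/\gamma+\log d+\sum_{s=t}^{t+q}a_s .
\]
By the ergodic theorem, $n^{-1}\max_{t\le n}\sum_{s=t}^{t+q}a_s\to\gamma Ea_0$ a.s. Recall that $K_n=o(n)$ and that $\gamma$ is arbitrary. So, almost surely, for every $\epsilon>0$ and all large $n$,
\begin{equation}\label{subexp}
\sup_{\hat\Gamma_n(K_n)}\max_{t\le n}\hat g_t\le e^{\epsilon n},\qquad\max_{t\le n}H_t\le e^{\epsilon n}.
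\end{equation}

\emph{Step 2: reduction to a net.} Put $\eta=e^{-5\epsilon n}$ and $d'=d+d_\theta$. Take a deterministic $\eta$-net $\mathcal N_n$ of $\Theta\times\F$ with $O(e^{5\epsilon d'n})$ points. Let $(\theta,x)\in\hat\Gamma_n(K_n)$, and let $(\theta',x')\in\mathcal N_n$ be within distance $\eta$ of it. The difference $\Delta_t=\hat f_t(\theta',x')-\hat f_t(\theta,x)$ satisfies
\[
\Delta_{t+1}=\hat A_t\Delta_t+r_t,\qquad|r_t|\le H_t(\eta+|\Delta_t|^2),
\]
where $\hat A_t$ is computed at $(\theta,x)$. For $s\le t\le n$, (\ref{subexp}) gives $\|\hat A_{t-1}\cdots\hat A_s\|\le\hat g_s^{1/2}\le e^{\epsilon n}$. If $|\Delta_s|\le\eta^{1/2}$ for all $s<t$, it follows that
\[
|\Delta_t|\le e^{\epsilon n}\eta+2ne^{2\epsilon n}\eta\le\eta^{1/2},
\]
provided that $3n\le e^{\epsilon n/2}$. By induction, $\max_{t\le n}|\Delta_t|\le\eta^{1/2}$ for all large $n$.

\emph{Step 3: causality.} Let $h:\F\to[-1,1]$ be Lipschitz, let $\xi$ and $\zeta$ be indicator functions, and put
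\[
Z_t=\xi(y^{t-1})\big\{\zeta(y_t)-E[\zeta(y_t)|y^{t-1}]\big\},\qquad
V_n(\theta,x)=\frac1n\sum_{t=1}^nh(\hat f_t(\theta,x))Z_t .
\]
For fixed $(\theta,x)$, the summands are martingale differences bounded by one. The inequality of \cite{Azuma1967} gives $P(|V_n(\theta,x)|\ge s)\le2e^{-ns^2/2}$. Take $s^2=12\epsilon d'$. A union bound and the Borel--Cantelli lemma show that a.s.\ $\max_{\mathcal N_n}|V_n|<s$ for large $n$. Using Step 2 and letting $\epsilon\downarrow0$ along a sequence, we get $\sup_{\hat\Gamma_n(K_n)}|V_n|\to0$ a.s.

Let $h$ range over a countable set of Lipschitz functions that is dense in the unit ball of the continuous functions on $\F$. Let $\xi$ and $\zeta$ range over the indicators of countable generating algebras. By Lemma \ref{upper}(c), every limit point $\mu$ satisfies $E_\mu[h(f_0)Z_0]=0$ for all these choices. A monotone class argument shows that the conditional laws of $y_0$ given $(y^{-1},f_0)$ and given $y^{-1}$ coincide. So $\mu$ is causal.

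\emph{Step 4: conclusion.} Almost all ergodic components of $\mu^*$ have finite cost. They are thus stable and causal, and by \textbf{B6} almost all have likelihood $L(\mu^*)$. Since $K_n\to\infty$, Lemma \ref{lower} shows that the estimator exists for large $n$ and that $\liminf_n\hat L_n(\hat\theta_n,\hat x_n)\ge L(\mu^*)$. By Lemma \ref{upper} and Step 3, every subsequence has a further subsequence on which $\hat\mu_n$ converges to a causal filter $\mu$, with
\[
\limsup\hat L_n(\hat\theta_n,\hat x_n)\le L(\mu)\le L(\mu^*).
\]
The claims now follow as in the proof of Theorem \ref{main}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{region}]
By the ergodic decomposition, $c(\theta)$ is also the infimum over ergodic filters. Applying Lemma \ref{lower} to a minimizing sequence gives $\limsup_n\hat c_n(\theta)\le c(\theta)$ a.s. Now let $\theta_n\to\theta$ with $\liminf_n\hat c_n(\theta_n)<\infty$. Choose a subsequence and points $x_n$ along which $\hat C_n(\theta_n,x_n)$ tends to this lower limit. Lemma \ref{upper} provides a stationary filter with parameter $\theta$ whose cost is at most that limit.
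\end{proof}

\begin{proof}[Proof of Proposition \ref{pnaive}]
Fix $x$ and the data. Let $I_t=[1/2,1]$ if $y_t\ge0$, and $I_t=[-1,-1/2]$ otherwise. We construct nested closed intervals $U_t$, $t\ge2$, such that $\theta\mapsto\hat f_t(\theta,x)$ maps $U_t$ onto $[-1,1]$ and $U_{t+1}$ onto $I_t$.

Since $x+3+\cos y_1\ge1$, we can take $U_2=[22\pi,24\pi]$. Given $U_t$, continuity provides a closed subinterval $U_{t+1}$ that $\hat f_t$ maps onto $I_t=[s,s+1/2]$. Let $\theta',\theta''\in U_{t+1}$ be mapped to $s$ and $s+1/2$, respectively. The arguments of the sine at these two points differ by
\[
\theta''/2+(\theta''-\theta')(s+3+\cos y_t)\ge11\pi-2\pi\cdot\tfrac92=2\pi .
\]
So $\hat f_{t+1}$ maps $U_{t+1}$ onto $[-1,1]$, and the construction continues.

Choose $\theta\in U_{n+1}$ with $\hat f_{n+1}=1$. The derivative of the update vanishes at $t=n$, so (\ref{naive}) holds at this point and in a neighbourhood of it. Moreover, $\hat f_t\in I_t$ for $2\le t\le n$.

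Up to a term that does not depend on $(\theta,x)$ and a uniform error of order $1/n$, the function $4\hat L_n$ equals
\[
\frac1n\sum_{t=2}^n\big(y_t\hat f_t-\hat f_t^2/2\big).
\]
The data are i.i.d.\ $N(0,4)$, so $E|y_0|=2\sqrt{2/\pi}\in(1.59,1.60)$. At the point just constructed, the display is at least $n^{-1}\sum_{t=2}^n(|y_t|-1)/2$, whose limit exceeds $0.29$. If $\theta\le1/30$, then $|\hat f_t|\le5\theta\le1/6$ for $t\ge2$. The display is then at most $n^{-1}\sum_{t=2}^n|y_t|/6$, whose limit is below $0.27$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{imposs}]
The function $b$ is bounded. All likelihoods are finite, because $E\log y_0<\infty$. At $\theta=0$ the only stationary filter is $f_t\equiv0$, which is stable with $A_t=0$ and $g_0=1$. At $\theta=1$ the event $\{f_0=0\}$ is invariant, and $A_t=2$ on it. A stable filter at $\theta=1$ must therefore be positive, and it satisfies
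\begin{equation}\label{recip}
1/f_{t+1}=1/(2f_t)+e^{y_t}.
\end{equation}

Let $a\in\mathcal A_0$. Then $Ey_0=\infty$, so a.s.\ $y_{-j}>j$ infinitely often and $\sum_{j\ge1}2^{1-j}e^{y_{-j}}=\infty$. By (\ref{recip}), $1/f_m\ge\sum_{j=1}^m2^{1-j}e^{y_{m-j}}$, which tends to infinity in probability. This contradicts stationarity. So the filter at $\theta=0$ is the only stable one.

Let $a\in\mathcal A_1$. The data are bounded, and $1/f_t=\sum_{j\ge1}2^{1-j}e^{y_{t-j}}$ defines a stationary filter that is bounded away from zero. It is the only positive one, since the difference between its reciprocal and that of another is stationary and is halved at every step. We have $A_t=(f_{t+1}/f_t)^2/2$, so $A_{0,j}\le2^{-j}f_0^{-2}$. The exponent is thus at most $-\log2$, and $g_0$ is bounded. Put $\tau=P_a(y_0=1)\ge3/4$. Since $f_0$ is independent of $y_0$, the likelihood of this filter exceeds that of the filter at $\theta=0$ by
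\[
E\big[\tau\log(1+f_0/2)+(1-\tau)\log(1-f_0/2)\big].
\]
This is positive, because $s\mapsto\tau\log(1+s)+(1-\tau)\log(1-s)$ is strictly increasing on $[0,1/2]$. Hence $\theta^*=1$.

We finish with a category argument, in the spirit of \cite{DP1994}. Suppose that the estimators $\tilde\theta_n$ are consistent on $\mathcal A_0\cup\mathcal A_1$. Give the compact space of sequences $a$ the product topology. The law of $(y_1,\dots,y_n)$ is continuous in $a$ for the total variation distance, so the sets
\[
O_m=\{a:\ P_a(\tilde\theta_n>1/2)>1/2\text{ for some }n\ge m\}
\]
are open. They contain $\mathcal A_1$ and are therefore dense. The set $\mathcal A_0$ is the intersection of the dense open sets $\{a:\sum_ja_j/j>m\}$. By Baire's theorem, some $a\in\mathcal A_0$ belongs to every $O_m$. For this $a$, $\tilde\theta_n$ does not tend to $0$ in probability.
\end{proof}

\begin{proof}[Proof of Proposition \ref{mono}]
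Start the recursion from $R$ at time $t-m$. Its value at time $t$ is nonincreasing in $m$ and nondecreasing in $\omega$. The limit $f_t(\omega)$ as $m\to\infty$ is a function of $y^{t-1}$ and defines a stationary filter. The function $M(\omega)=Ef_0(\omega)$ is nondecreasing, with values in $[-R,R]$. It is therefore differentiable almost everywhere, and $\int_{\omega_1}^{\omega_2}M'\le2R$.

Fix an interior point $\omega$ at which $M$ is differentiable. For $h>0$, the quotient $\Delta_t=\{f_t(\omega+h)-f_t(\omega)\}/h$ is nonnegative and satisfies $\Delta_{t+1}=1+\bar A_t\Delta_t$. Here $\bar A_t\ge0$ is the average of $\dot\phi(\cdot,Y_t,\theta)$ over the segment from $f_t(\omega)$ to $f_t(\omega+h)$. Consequently
\[
\Delta_0\ge\sum_{j\ge0}\bar A_{-1}\cdots\bar A_{-j}.
\]
As $h\downarrow0$, we have $f_t(\omega+h)\downarrow f_t(\omega)$ a.s., because $M$ is continuous at $\omega$. Hence $\bar A_t\to A_t$. Fatou's lemma and stationarity give
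\[
M'(\omega)\ge\sum_{j\ge0}E[A_{-1}\cdots A_{-j}]=E\sum_{j\ge0}A_{0,j}\ge E\sqrt{g_0}\ge c(\omega,\vartheta).
\]
The result follows from Markov's inequality for $M'$ and Proposition \ref{cost}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{tloc}]
The variable $f_t^o=\sum_{j\ge0}\beta_0^j\{\omega_0+\alpha_0u(e_{t-1-j})\}$ lies in $\F$ and is a function of the past $e^{t-1}$ of the noise. So \textbf{B1} holds, and $f_t^o$ defines an ergodic filter $\mu^o$ with $L(\mu^o)>-\infty$.

A symmetric density that is nonincreasing on $(0,\infty)$ is a mixture of uniform densities on intervals $[-a,a]$ with $a>0$. Under such a uniform law, $u'$ has mean $u(a)/a>0$. Hence $A_t=\beta_0-\alpha_0u'(e_t)$ is nonnegative and $E[A_t|e^{t-1}]\le\beta_0$. Successive conditioning gives
\[
C(\mu^o)=E\sqrt{g_0}\le\sum_{j\ge0}EA_{0,j}\le1/(1-\beta_0)<K .
\]
In particular, $\mu^o$ is stable and causal, and $E\log g_0<\infty$.

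Let $\kappa$ be the density of $\sigma\varepsilon_t$ in (\ref{loc}). It is even and strictly decreasing on $(0,\infty)$. For each $a>0$, differentiation then shows that $s\mapsto\int_{-a}^a\log\kappa(z-s)\,dz$ has its unique maximum at $s=0$. Let $\mu$ be any causal filter, and let $\pi_0$ be its conditional law of $f_0$ given $y^{-1}$. By causality,
\[
L(\mu)=E\int\log\kappa\big(e_0-(z-f_0^o)\big)\,\pi_0(dz).
\]
Both $\pi_0$ and $f_0^o$ are functions of $e^{-1}$. Conditioning on $e^{-1}$ gives $L(\mu)\le E\log\kappa(e_0)=L(\mu^o)$, with equality only if $\pi_0$ is a.s.\ the point mass at $f_0^o$. Taking $\mu=\mu^o$ shows that $f_0^o$ is a function of $y^{-1}$.

Any causal filter that attains equality thus has $f_t=f_t^o$, and its parameter satisfies
\[
(\omega-\omega_0)+(\beta-\beta_0)f_0^o+(\alpha-\alpha_0)u(e_0)=0\qquad\text{a.s.}
\]
Given $e^{-1}$, the variable $u(e_0)$ is not degenerate, so $\alpha=\alpha_0$. Since $\alpha_0>0$, the variable $f_0^o$ is not degenerate either, so $\beta=\beta_0$ and $\omega=\omega_0$. Hence $\mu^o$ is the only maximizer of $L$ among causal filters, and Theorems \ref{main}(iii) and \ref{grow} apply.
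\end{proof}

\end{document}
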